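\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arccosh}{arccosh}
\allowdisplaybreaks[4]

\title{Attainable convergence rates of dynamical systems for optimization with an unknown strong convexity parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the system $\ddot x+\gamma(t)\dot x+\nabla f(x)=0$ can converge when the damping $\gamma\ge0$ is prescribed without knowledge of the strong convexity parameter $\mu$.
Let $\rho\ge0$ be concave and non-decreasing.
A single damping gives $f(x(t))-f_*\le\e^{-\rho(\mu)t+\mathrm{o}(t)}$ for all $\mu>0$ and all twice differentiable $\mu$-strongly convex functions if and only if
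$\int_0^\infty\rho(\mu)\mu^{-3/2}\dd\mu\le2\pi$.
Without twice differentiability, the threshold lies between $4\arccos(1/3)$ and $2\pi$.
We also obtain exact criteria in discrete time.
In particular, a first-order method whose coefficients depend neither on the condition number $\kappa$ nor on the accuracy $\varepsilon$ can have complexity $\mathrm{O}(N(\kappa)\log(1/\varepsilon))$ if and only if
$\int_1^\infty\kappa^{-1/2}N(\kappa)^{-1}\dd\kappa<\infty$.
\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be a strongly convex function with minimizer $x_*$ and minimum value $f_*$.
Momentum methods for finding $x_*$, including Nesterov's accelerated gradient method (NAG), are modeled by the ordinary differential equation
\begin{equation}
\ddot x+\gamma(t)\dot x+\nabla f(x)=0;
\label{eq:ode}
\end{equation}
see \cite{SBC}.
The unit coefficient of $\nabla f$ fixes the time scale, so designing such a system amounts to choosing $\gamma$.

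\begin{dfn}[Function classes]
For $\mu>0$, let $\mathcal S_\mu$ be the set of differentiable functions $f$, in any dimension, such that $f-\frac\mu2\|\cdot\|^2$ is convex.
Let $\mathcal S^2_\mu$ consist of those $f\in\mathcal S_\mu$ whose gradient is differentiable at $x_*$.
\end{dfn}

If $\mu$ is known, a constant damping gives an exponent of the accelerated order $\sqrt\mu$.
The choice $\gamma=2\sqrt\mu$ gives the exponent $2\sqrt\mu$ for quadratic functions.
Aujol--Dossal--Rondepierre \cite{ADR22} obtained $\sqrt{2\mu}$ on $\mathcal S_\mu$, and this is the best possible value for constant dampings \cite{PT}.
However, $\mu$ is rarely known, and a fixed constant damping gives only an exponent of order $\mu$ as $\mu\to0$.

Vanishing dampings need no tuning to $\mu$.
Su--Boyd--Cand\`es \cite{SBC} proved the rate $\mathrm{O}(t^{-2r/3})$ for $\gamma=r/t$ with $r>3$.
Recently, Tabei--Tanaka \cite{TT} combined a computer-assisted search with Lyapunov functions built on the quantity
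\begin{equation}
f(x)-f_*-g(t)\|x-x_*\|^2,
\label{eq:modified}
\end{equation}
a device due to Aujol--Dossal--Rondepierre.
For $\gamma=r/t^\alpha$ with $0<\alpha<1$, they showed that
\[
f(x(t))-f_*=\mathrm{O}\Bigl(\e^{-\frac23\frac{r}{1-\alpha}t^{1-\alpha}}\Bigr)
\]
for every $\mu>0$, and they named the systematic design of such systems as a goal.
Both rates are subexponential.
This leads to the question of which rates one damping can deliver for all $\mu$ at once.

\begin{dfn}[Attainable profile]
A \emph{damping} is a locally integrable function $\gamma:[0,\infty)\to[0,\infty)$.
A \emph{profile} is a non-decreasing function $\rho:(0,\infty)\to[0,\infty)$.
For $m\ge0$, we say that $\gamma$ \emph{attains $\rho$ on $\mathcal S$ above $m$} if
\begin{equation}
f(x(t))-f_*\le\e^{-\rho(\mu)t+\mathrm{o}(t)}\qquad(t\to\infty)
\label{eq:attain}
\end{equation}
for every positive $\mu\ge m$, every $f\in\mathcal S_\mu$, and every solution of \eqref{eq:ode}.
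Attainment on $\mathcal S^2$ is defined in the same way.
We omit ``above $m$'' if $m=0$.
\end{dfn}

Here $m$ is a known lower bound for $\mu$, and $m=0$ means that nothing is known.
Monotonicity of $\rho$ is no restriction, because the classes shrink as $\mu$ grows.
Put
\begin{equation}
I_m(\rho)=\int_m^\infty\frac{\rho(\mu)}{\mu\sqrt{\mu-m}}\dd\mu .
\label{eq:I}
\end{equation}
Our main result (Theorem~\ref{thm:main}) states that, for every concave profile,
\begin{equation}
\text{some damping attains $\rho$ on $\mathcal S^2$ above $m$}
\iff I_m(\rho)\le2\pi .
\label{eq:main}
\end{equation}
For example, one damping attains $\rho(\mu)=6\sqrt\mu/(9+\log^2\mu)$ for all $\mu>0$, and the constant $6$ cannot be increased.
No damping attains the order $\sqrt\mu$, or even $\sqrt\mu/\log(1/\mu)$, as $\mu\to0$.
For arbitrary profiles, and on the class $\mathcal S$ used in \cite{TT}, the criterion with $m=0$ holds up to an explicit constant factor (Theorem~\ref{thm:general}).
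Theorems~\ref{thm:discrete} and~\ref{thm:test} give the counterparts for discrete-time methods.

The closest earlier work is as follows.
Muehlebach--Jordan \cite{MJ} derived continuous-time lower bounds for autonomous systems and a given range of curvatures.
Li--Shi--Yuan \cite{LSY} proved that NAG converges linearly without knowledge of $\mu$, at an unaccelerated rate.
Arjevani--Shamir \cite{AS} studied methods with prescribed coefficients through their residual polynomials, and stated a lower bound $\tilde\Omega(\kappa\log(1/\varepsilon))$ when $\mu$ is unknown.
For large $\kappa$, and in the sense of Theorem~\ref{thm:test}, the true threshold is much lower.
A grid search over restart periods gives acceleration up to logarithmic factors \cite{RA}.
Methods that react to the observed iterates reach the order $\sqrt\mu$ itself \cite{ACDLR,SCAA}; our results show that this is impossible with prescribed coefficients and outputs.

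The necessity in \eqref{eq:main} comes from a conservation law of the same type as Bode's sensitivity integral \cite{Bode}, which we prove by classical function theory \cite{Koosis}.
For the sufficiency, we share time among constant dampings, in the spirit of universal restart strategies \cite{LSZ}.
We analyze the resulting system by a Lyapunov function of the form used in \cite{ADR22,TT}, and an Abel inversion shows that the sharing loses nothing.

Throughout, a solution is a $\mathrm{C}^1$ curve with locally absolutely continuous derivative that satisfies \eqref{eq:ode} almost everywhere.
Its energy
\begin{equation}
E(t)=f(x(t))-f_*+\tfrac12\|\dot x(t)\|^2
\end{equation}
is non-increasing, since $\dot E=-\gamma\|\dot x\|^2$.

\section{Dynamical system $\ddot x+\gamma(t)\dot x+\lambda x=0$}

The necessity of our criterion is already visible on the functions $f(x)=\lambda x^2/2$.
Fix a damping $\gamma$ and a time $T>0$.
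For $\lambda\in\mathbb{C}$, let $\phi(t;\lambda)$ solve
\[
\ddot\phi+\gamma\dot\phi+\lambda\phi=0,\qquad\phi(0)=1,\quad\dot\phi(0)=0.
\]
By Picard iteration, $\phi(T;\cdot)$ is an entire function, and $\phi(T;0)=1$.

We use the following form of the Poisson--Jensen formula \cite[Chapter III]{Koosis}.
If $F\not\equiv0$ is bounded and holomorphic in the upper half-plane, then
\begin{equation}
\log|F(\mathrm{i}y)|\le\frac y\pi\int_{\mathbb{R}}\frac{\log|F(s)|}{s^2+y^2}\dd s\qquad(y>0).
\label{eq:PJ}
\end{equation}
If, moreover, $F$ is entire and has no zeros in the open upper half-plane, then the right-hand side exceeds the left-hand side by exactly $\delta y$, for a constant $\delta\ge0$.

\begin{lem}
\label{lem:phi}
Let $\Gamma=\int_0^T\gamma\dd t$. Then:
\begin{enumerate}
\item[(a)] $|\phi(T;k^2)|\le\e^{T|\operatorname{Im}k|}$ for all $k\in\mathbb{C}$;
\item[(b)] all zeros of $\phi(T;\cdot)$ are real and positive;
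\item[(c)] $\phi(T;-y^2)\ge\max\{1,\frac12\e^{yT-\Gamma}\}$ for all $y>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\lambda=k^2\ne0$, the function $W=|k\phi|^2+|\dot\phi|^2$ satisfies $W(0)=|k|^2$ and
\[
\dot W=2\operatorname{Re}\bigl((\bar k-k)\,k\phi\,\overline{\dot\phi}\,\bigr)-2\gamma|\dot\phi|^2\le2|\operatorname{Im}k|\,W .
\]
The claim follows from Gronwall's inequality.

(b) With $w(t)=\exp\int_0^t\gamma$, the equation reads $(w\dot\phi)'=-\lambda w\phi$.
If $\phi(T;\lambda)=0$, integration by parts gives
$\lambda\int_0^Tw|\phi|^2\dd t=\int_0^Tw|\dot\phi|^2\dd t>0$.

(c) The equation $(w\dot\phi)'=y^2w\phi$ shows that $\dot\phi\ge0$ and $\phi\ge1$.
Hence $G_\pm=y\phi\pm\dot\phi$ satisfy
\[
\dot G_+=yG_+-\gamma\dot\phi\ge(y-\gamma)G_+,\qquad
\dot G_-=-yG_-+\gamma\dot\phi\ge-yG_- .
\]
Since $G_\pm(0)=y$, we obtain $2y\phi(T)=G_+(T)+G_-(T)\ge y\e^{yT-\Gamma}$.
\end{proof}

For $\lambda>0$, the number $-\log\phi(T;\lambda)^2\ge0$ is the logarithmic decrease of the objective $\lambda x^2/2$ up to time $T$.
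The next lemma shows that the damping can only redistribute this decrease among the curvatures.

\begin{lem}[Conservation law]
\label{lem:law}
For every damping, every $T>0$, and every $m\ge0$,
\begin{equation}
\int_m^\infty\frac{-\log\phi(T;\lambda)^2}{\lambda\sqrt{\lambda-m}}\dd\lambda\le2\pi T .
\label{eq:law}
\end{equation}
If $m=0$, equality holds.
\end{lem}

\begin{proof}
Let $F(z)=\e^{\mathrm{i}Tz}\phi(T;m+z^2)$.
If $k^2=m+z^2$, then
\[
2(\operatorname{Im}k)^2=|k^2|-\operatorname{Re}k^2\le|z^2|-\operatorname{Re}z^2=2(\operatorname{Im}z)^2 .
\]
Thus $|F|\le1$ in the closed upper half-plane, by Lemma~\ref{lem:phi}(a).
For $y>\sqrt m$, Lemma~\ref{lem:phi}(c) gives $\log|F(\mathrm{i}y)|\ge-Ty$, and \eqref{eq:PJ} yields
\[
\int_{\mathbb{R}}\frac{-\log|\phi(T;m+s^2)|}{s^2+y^2}\dd s\le\pi T .
\]
We let $y\downarrow\sqrt m$, use monotone convergence, and substitute $\lambda=m+s^2$.
This proves \eqref{eq:law}.

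Now let $m=0$.
By Lemma~\ref{lem:phi}(b), $F$ has no zeros in the open upper half-plane.
The constant $\delta$ introduced after \eqref{eq:PJ} satisfies $\log|F(\mathrm{i}y)|\le-\delta y$, because $|F|\le1$ on $\mathbb{R}$.
On the other hand, $F(\mathrm{i}y)\ge\frac12\e^{-\Gamma}$ by Lemma~\ref{lem:phi}(c).
Hence $\delta=0$, and \eqref{eq:PJ} is an equality.
We divide it by $y$ and let $y\downarrow0$.
Since $\log F(\mathrm{i}y)=-Ty+\mathrm{O}(y^2)$, we get equality in \eqref{eq:law}.
\end{proof}

\begin{thm}
\label{thm:necessity}
If a damping attains a profile $\rho$ on $\mathcal S^2$ above $m$, then $I_m(\rho)\le2\pi$.
\end{thm}

\begin{proof}
For $\lambda>m$, we apply \eqref{eq:attain} to $\lambda x^2/2\in\mathcal S^2_\lambda$ and get
\[
\rho(\lambda)\le\liminf_{T\to\infty}\frac{-\log\phi(T;\lambda)^2}{T}.
\]
The claim follows from Lemma~\ref{lem:law} and Fatou's lemma.
\end{proof}

A bound of the same kind holds for more general systems with bounded coefficients, such as those with Hessian-driven damping or auxiliary variables.

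\begin{prop}
Suppose that a system, applied to $f(x)=\lambda x^2/2$, takes the form
\[
\dot\xi=(A(t)+\lambda B(t))\xi,\qquad x=\xi_1,\qquad\|A(t)\|+\|B(t)\|\le\Lambda .
\]
Fix an initial state for which $x\equiv1$ when $\lambda=0$.
If $\rho$ is a profile and $|x(t;\lambda)|^2\le\e^{-\rho(\lambda)t+\mathrm{o}(t)}$ for each $\lambda\in(0,1)$, then
$\int_0^{1/4}\rho(\mu)\mu^{-3/2}\dd\mu\le8\Lambda$.
\end{prop}

\begin{proof}
The map $\zeta=4\lambda/(1+\lambda)^2$ sends the unit disc conformally onto $\mathbb{C}\setminus[1,\infty)$.
Its inverse satisfies $\lambda(\zeta)\ge\zeta/4$ on $(0,1)$.
For $0<m<1$, the function $F(z)=x(T;\lambda(m+z^2))$ is bounded by $\|\xi(0)\|\e^{\Lambda T}$ in the upper half-plane, and $F(\mathrm{i}\sqrt m)=1$.
We apply \eqref{eq:PJ} with $y=\sqrt m$, divide by $T$, and let $T\to\infty$.
The bound on $F$ justifies Fatou's lemma, which gives
\[
\int_m^1\frac{\rho(\zeta/4)}{\zeta\sqrt{\zeta-m}}\dd\zeta
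\le2\Lambda\int_1^\infty\frac{\dd\zeta}{\zeta\sqrt{\zeta-m}} .
\]
It remains to let $m\downarrow0$ and to put $\zeta=4\mu$.
\end{proof}

\section{Dynamical system $\ddot x+2\sqrt{a_i}\,\dot x+\nabla f=0$}

We now construct the optimal dampings.
Let $\nu$ be a probability measure on an open interval $U\subset(0,\infty)$, and let $Q:(0,1)\to U$ be its quantile function.
In this section $U=(0,\infty)$.
Writing $\{\cdot\}$ for the fractional part, we set
\begin{equation}
t_i=\frac{i(i+1)}2,\qquad a_i=Q(\{i\sqrt2\}),\qquad
\gamma_\nu(t)=2\sqrt{a_i}\quad(t_{i-1}\le t<t_i).
\label{eq:schedule}
\end{equation}
Thus the $i$th block has length $i$, and it is critically damped for the curvature $a_i$.

\begin{lem}
\label{lem:average}
Let $\psi\ge0$ be bounded and continuous on $U$, and let $E_0\ge E_1\ge\dots\ge0$.
Suppose that, for each compact $K\subset U$ and each $\eta\in(0,1)$, there are $C\ge1$ and $i_0$ such that
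\begin{equation}
E_i\le C\e^{-(1-\eta)\psi(a_i)i}E_{i-1}\qquad(i\ge i_0,\ a_i\in K).
\label{eq:block}
\end{equation}
Then
\[
E_j\le\exp\Bigl(-t_j\int\psi\dd\nu+\mathrm{o}(t_j)\Bigr)E_0 .
\]
The error term depends only on $\nu$, $\psi$, and the constants $C$ and $i_0$.
\end{lem}

\begin{proof}
Let $\chi:U\to[0,1]$ be continuous with compact support $K$.
Since $(E_i)$ is non-increasing, \eqref{eq:block} holds for all $i\ge i_0$ when $\psi$ is replaced by $\chi\psi$.
The function $(\chi\psi)\circ Q$ is Riemann integrable, because $Q$ is monotone.
Weyl's equidistribution theorem and summation by parts give
\[
\frac1{t_j}\sum_{i=1}^ji\,(\chi\psi)(a_i)\longrightarrow\int\chi\psi\dd\nu .
\]
We multiply the block estimates and note that $C^j=\e^{\mathrm{o}(t_j)}$.
Letting $\eta\downarrow0$ and $\chi\uparrow1$ proves the claim.
\end{proof}

For the constant damping $2\sqrt a$, the exponent on $\mu x^2/2$ is
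\begin{equation}
R(a,\mu)=2\sqrt a-2\sqrt{(a-\mu)_+}=\int_0^{\min\{\mu,a\}}\frac{\dd u}{\sqrt{a-u}} .
\label{eq:R}
\end{equation}
It is continuous, positive, and at most $2\sqrt\mu$.
For $0<c<1$, put
\[
R_c(a,\mu)=\min\{2c\sqrt a,\,R(a,\mu)\}\ge cR(a,\mu).
\]

\begin{lem}
\label{lem:Lyap}
Let $\mu>0$, $1\le p<2$, $c=2p/(p+2)$, and $h(x)=f(x)-f_*-\frac\mu2\|x-x_*\|^2$.
Suppose that, on a time interval of length $\ell$, the damping equals $2\sqrt a$ and the solution satisfies
\begin{equation}
\langle\nabla h(x),x-x_*\rangle\ge p\,h(x)\ge0 .
\label{eq:flat}
\end{equation}
If $a$ lies in a compact set $K\subset(0,\infty)$ and $\eta\in(0,1)$, then the energy is multiplied over this interval by at most
$C\e^{-(1-\eta)R_c(a,\mu)\ell}$, where $C$ depends only on $\mu$, $p$, $K$, and $\eta$.
\end{lem}

\begin{proof}
We may assume that $x_*=0$ and $f_*=0$.
Let $\sigma=\frac12(1-\eta)R_c(a,\mu)$ and $b=2\sqrt a-\sigma$.
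We use the Lyapunov function $\mathcal E(t)=\e^{2\sigma t}V(t)$, where
\begin{equation}
V=\Bigl(f(x)-\frac{b\sigma}2\|x\|^2\Bigr)+\frac12\|\dot x+bx\|^2 .
\label{eq:V}
\end{equation}
Its first term has the form \eqref{eq:modified}.
From \eqref{eq:ode} we get
\[
\dot V=-b\langle\nabla f(x),x\rangle-\sigma\|\dot x\|^2-2b\sigma\langle x,\dot x\rangle,
\]
and therefore
\begin{equation}
\dot V+2\sigma V=2\sigma h(x)-b\langle\nabla h(x),x\rangle-(b-\sigma)(\mu-b\sigma)\|x\|^2 .
\label{eq:dV}
\end{equation}
The inequality $\sigma\le c\sqrt a$ implies $2\sigma\le pb$ and $\sigma\le b$.
Moreover, $\sigma<\sqrt a-\sqrt{(a-\mu)_+}$ implies
\[
b\sigma=a-(\sqrt a-\sigma)^2<\min\{a,\mu\}\le\mu .
\]
By \eqref{eq:flat}, the right-hand side of \eqref{eq:dV} is non-positive, so $\mathcal E$ is non-increasing.

Since $h\ge0$, we have $\|x\|^2\le2f(x)/\mu$.
Hence
\[
\Bigl(1-\frac{b\sigma}\mu\Bigr)f(x)+\frac12\|\dot x+bx\|^2\le V\le\Bigl(1+\frac{2b^2}\mu\Bigr)f(x)+\|\dot x\|^2
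\]
and $E\le(1+2b^2/\mu)f(x)+\|\dot x+bx\|^2$.
By continuity in $a\in K$, the number $b$ is bounded and $1-b\sigma/\mu$ is bounded away from zero.
Thus $V$ and $E$ are comparable, with constants depending only on $\mu$, $p$, $K$, and $\eta$.
\end{proof}

\begin{lem}
\label{lem:rates}
The damping $\gamma_\nu$ attains the profiles
\[
\int R_{2/3}(a,\cdot)\,\nu(\mathrm{d}a)\ \text{ on }\mathcal S,
\qquad
\int R(a,\cdot)\,\nu(\mathrm{d}a)\ \text{ on }\mathcal S^2 .
\]
The first bound holds for $E(t)/E(0)$, with an error term that depends only on $\mu$ and $\nu$.
\end{lem}

\begin{proof}
For $f\in\mathcal S_\mu$, the function $h$ is convex and has the minimum value $h(x_*)=0$.
Thus \eqref{eq:flat} holds everywhere with $p=1$, which corresponds to $c=2/3$.
We apply Lemmas~\ref{lem:Lyap} and~\ref{lem:average} to $E_i=E(t_i)$, with $i_0=1$.
Since $E$ is non-increasing and $t_{j+1}/t_j\to1$, the first claim follows.
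In particular, $x(t)\to x_*$.

Let $f\in\mathcal S^2_\mu$ and $H=\nabla^2f(x_*)$, and assume that $x_*=0$.
We define $h$ with a parameter $\mu'\in(0,\mu)$ in place of $\mu$.
The form $q(x)=\langle Hx,x\rangle-\mu'\|x\|^2$ is positive definite, and
\[
h(x)=\tfrac12q(x)+\mathrm{o}(\|x\|^2),\qquad
\langle\nabla h(x),x\rangle=q(x)+\mathrm{o}(\|x\|^2).
\]
For each $p<2$, condition \eqref{eq:flat} therefore holds at all large times.
The same two lemmas give the exponent $\int R_c(a,\mu')\,\nu(\mathrm{d}a)$.
Monotone convergence as $c\uparrow1$ and $\mu'\uparrow\mu$ proves the second claim.
\end{proof}

It remains to choose $\nu$.

\begin{lem}
\label{lem:Abel}
Let $m\ge0$, and let $\rho$ be a concave profile with $I_m(\rho)<\infty$.
Then there is a non-negative measure $\nu$ on $(0,\infty)$, of total mass $I_m(\rho)/(2\pi)$, such that
\begin{equation}
\rho(\mu)=\int R(a,\mu)\,\nu(\mathrm{d}a)\qquad(\mu\ge m,\ \mu>0).
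\label{eq:mixture}
\end{equation}
\end{lem}

\begin{proof}
The finiteness of $I_m(\rho)$ forces $\rho'(\infty)=0$, and also $\rho(0+)=0$ if $m=0$.
If $m>0$, we replace $\rho$ on $(0,m)$ by $\rho(m)\mu/m$, which preserves concavity.
In both cases,
\begin{equation}
\rho(\mu)=\int\min\{\mu,s\}\,\tau(\mathrm{d}s),\qquad\tau=-\rho''\ge0 .
\label{eq:concave}
\end{equation}
For $s>0$, let
\begin{equation}
\nu_s(\mathrm{d}a)=\frac{\mathbf 1_{\{0<a<s\}}}{\pi\sqrt{s-a}}\dd a,
\quad\text{so that}\quad
\int_{a>u}\frac{\nu_s(\mathrm{d}a)}{\sqrt{a-u}}=\mathbf 1_{\{u<s\}}\quad(u>0).
\label{eq:Abel}
\end{equation}
By \eqref{eq:R}, we have $\int R(a,\mu)\,\nu_s(\mathrm{d}a)=\min\{\mu,s\}$.
Hence $\nu=\int\nu_s\,\tau(\mathrm{d}s)$ satisfies \eqref{eq:mixture}.

If $a<m\le\mu$, then $R(a,\mu)=\sqrt{a/m}\,R(m,\mu)$.
When $m>0$, we can therefore replace the part of $\nu$ on $(0,m)$ by an atom at $m$ of mass $\int_{(0,m)}\sqrt{a/m}\,\nu(\mathrm{d}a)$ without affecting \eqref{eq:mixture}.

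Finally, $I_m(R(a,\cdot))=2\pi$ for every positive $a\ge m$.
Indeed, for $m>0$,
\begin{align*}
I_m(R(a,\cdot))
&=\int_m^\infty\frac{2\sqrt a}{\mu\sqrt{\mu-m}}\dd\mu-\int_m^a\frac{2\sqrt{a-\mu}}{\mu\sqrt{\mu-m}}\dd\mu\\
&=2\pi\sqrt{a/m}-2\pi\bigl(\sqrt{a/m}-1\bigr),
\end{align*}
while $I_0(R(a,\cdot))=\int_0^a2(u(a-u))^{-1/2}\dd u=2\pi$.
Applying $I_m$ to \eqref{eq:mixture} and using Tonelli's theorem, we obtain the total mass.
\end{proof}

\begin{thm}
\label{thm:main}
Let $m\ge0$, and let $\rho$ be a concave profile.
Some damping attains $\rho$ on $\mathcal S^2$ above $m$ if and only if
\[
\int_m^\infty\frac{\rho(\mu)}{\mu\sqrt{\mu-m}}\dd\mu\le2\pi .
\]
In that case, a damping of the form \eqref{eq:schedule} does so, and it also attains $\frac23\rho$ on $\mathcal S$ above $m$.
\end{thm}

\begin{proof}
Necessity is Theorem~\ref{thm:necessity}.
For sufficiency, we may assume that $\rho\not\equiv0$.
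The measure in Lemma~\ref{lem:Abel} then has mass in $(0,1]$, so normalizing it does not decrease the right-hand side of \eqref{eq:mixture}.
Lemma~\ref{lem:rates} and the inequality $R_{2/3}\ge\frac23R$ complete the proof.
\end{proof}

\begin{cor}
On $\mathcal S^2$, the following statements hold.
\begin{enumerate}
\item[(a)] The profile $6\sqrt\mu/(9+\log^2\mu)$ is attainable.
It cannot be improved at any $\mu$ without a loss at some other $\mu$.
\item[(b)] No damping gives a positive multiple of the exponent $\sqrt\mu/\log(1/\mu)$ for all small $\mu$.
\item[(c)] Let $m>0$ and $q\ge1$.
The largest $\theta$ such that one damping gives the exponent $2\theta\sqrt\mu$ for all $\mu\in[m,qm]$ is
\[
\theta(q)=\frac{\pi/2}{\arccosh\sqrt q+\sqrt q\,\arcsin(1/\sqrt q)} .
\]
In particular, $\theta(q)\sim\pi/\log q$ as $q\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Write $\rho=\e^{y/2}g(y)$ with $y=\log\mu$ and $g=6/(9+y^2)$.
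Then $|g'|\le g/3$ and $g''\le g/8$.
Since $\mu\rho'=\e^{y/2}(g'+g/2)$ and $\mu^2\rho''=\e^{y/2}(g''-g/4)$, the function $\rho$ is increasing and concave.
Moreover, $I_0(\rho)=\int_{\mathbb{R}}g\dd y=2\pi$.
A profile that dominates $\rho$ and exceeds it at one point exceeds it on an interval, so it violates Theorem~\ref{thm:necessity}.

(b) The integral $I_0$ diverges at $0$.

(c) Since the classes are nested, the requirement is that the concave profile $2\theta\sqrt{\min\{\mu,qm\}}$ be attained above $m$.
Its integral $I_m$ equals $4\theta\bigl(\arccosh\sqrt q+\sqrt q\arcsin(1/\sqrt q)\bigr)$.
\end{proof}

Part (c) is the exact price of knowing $\mu$ only up to a factor $q$.
For instance, $\theta(10^6)\approx0.18$.
A constant damping gives at most $\theta=q^{-1/4}\approx0.03$ in this case, because $R(a,qm)\le2\sqrt a$ and $R(a,m)\le2m/\sqrt a$.

We next drop the assumptions of concavity and twice differentiability.

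\begin{thm}
\label{thm:general}
A profile $\rho$ is attained on $\mathcal S$ by some damping if either
\begin{enumerate}
\item[(a)] $I_0(\rho)\le2\sqrt2$, or
\item[(b)] $\rho$ is concave and $I_0(\rho)\le4\arccos(1/3)=4.92\ldots$.
\end{enumerate}
In both cases $E(t)\le\e^{-\rho(\mu)t+\mathrm{o}(t)}E(0)$ uniformly over $\mathcal S_\mu$.
Consequently, a positive multiple of an arbitrary profile is attainable on $\mathcal S$ if and only if $I_0(\rho)<\infty$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rates}, it suffices to find a measure $\nu$ of mass at most $1$ with $\int R_{2/3}(a,\cdot)\,\nu(\mathrm{d}a)\ge\rho$.
We have
\begin{equation}
R_{2/3}(a,\mu)=\int_0^{\min\{\mu,8a/9\}}\frac{\dd u}{\sqrt{a-u}},
\qquad I_0(R_{2/3}(a,\cdot))=4\arccos\frac13 .
\label{eq:R23}
\end{equation}

(a) We may replace $\rho$ by its right-continuous version.
Then $\rho(0+)=0$ and $I_0(\rho)=\int2s^{-1/2}\dd\rho(s)$.
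For $\mu\ge s$, we have $R_{2/3}(9s/8,\mu)=\sqrt{2s}$.
Hence the image of $(2s)^{-1/2}\dd\rho(s)$ under $s\mapsto9s/8$ is a suitable measure.

(b) The function $k(y)=(1-\frac89\e^{-y})^{-1/2}$ decreases from $3$ to $1$ on $[0,\infty)$.
Thus $1-k/3$ is the distribution function of a non-atomic measure $\omega$ of mass $2/3$.
The measure $\Omega=\frac13\sum_{j\ge0}\omega^{*j}$ satisfies, by telescoping,
\[
\int_{[0,y)}k(y-v)\,\Omega(\mathrm{d}v)=1\qquad(y>0).
\]
For $s>0$, put $a(v)=\frac98s\e^{-v}$, and let $\tilde\nu_s$ be the image of $\sqrt{a(v)}\,\Omega(\mathrm{d}v)$ under $v\mapsto a(v)$.
With $u=s\e^{-y}$, the last identity becomes
\[
\int_{a>9u/8}\frac{\tilde\nu_s(\mathrm{d}a)}{\sqrt{a-u}}=\mathbf 1_{\{u<s\}} .
\]
By \eqref{eq:concave} and \eqref{eq:R23}, the measure $\nu=\int\tilde\nu_s\,\tau(\mathrm{d}s)$ satisfies $\int R_{2/3}(a,\cdot)\,\nu(\mathrm{d}a)=\rho$.
Its mass is $I_0(\rho)/(4\arccos\frac13)$.

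The last assertion follows from (a) and Theorem~\ref{thm:necessity}.
\end{proof}

\begin{rem}
The dampings can be made smooth by inserting a non-negative transition of length $1$ between consecutive blocks.
The transitions take time $\mathrm{o}(t)$ and do not increase the energy.
Also, the proof of Lemma~\ref{lem:rates} works for every $\mu'$ below the smallest eigenvalue of $\nabla^2f(x_*)$.
On $\mathcal S^2$, the system therefore attains the exponent for this local curvature, which may be much larger than $\mu$.
\end{rem}

\section{Discrete system $x_{k+1}=y_k-\nabla f(y_k)$ and general fixed-step methods}

In this section, gradients are Lipschitz continuous with a known constant, normalized to $1$.
Thus profiles are functions on $(0,1)$, and $\kappa=1/\mu$.
In a \emph{fixed-step method}, the query point $y_k$ and the output $x_k$ are each equal to $x_0$ minus a prescribed linear combination of $\nabla f(y_0),\dots,\nabla f(y_{k-1})$.
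Attainment is defined by \eqref{eq:attain} with $x_k$ and $k$ in place of $x(t)$ and $t$.
The main example is NAG with prescribed momenta:
\begin{equation}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\nabla f(y_k),
\label{eq:NAG}
\end{equation}
where $0\le\beta_k\le1$ and $x_{-1}=x_0$.
The basic inequality for a gradient step \cite[Lemma 2.3]{BT} gives
\begin{equation}
f(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2\le f(x_k)+\tfrac12\beta_k^2\|x_k-x_{k-1}\|^2 .
\label{eq:descent}
\end{equation}

On $f(x)=\lambda x^2/2$, every fixed-step method has $x_k=P_k(\lambda)x_0$, where $P_k$ is a polynomial with $\deg P_k\le k$ and $P_k(0)=1$.
The counterpart of $I_0$ is
\[
J(\rho)=\int_0^1\frac{\rho(\mu)}{\mu^{3/2}\sqrt{1-\mu}}\dd\mu .
\]
For $0<a<1$, let $g_a$ be the Green function of the complement of $[a,1]$ with pole at infinity.
It vanishes on $[a,1]$ and equals $\arccosh\frac{1+a-2\lambda}{1-a}$ for real $\lambda\le a$.
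The counterpart of $R$ is
\begin{equation}
D(a,\mu)=2g_a(0)-2g_a(\mu)=\int_0^{\min\{\mu,a\}}\frac{2\dd u}{\sqrt{(a-u)(1-u)}} .
\label{eq:D}
\end{equation}
For fixed $\mu<1$, it is bounded and continuous in $a$.

\begin{lem}
\label{lem:poly}
Let $\rho$ be a profile, and let $P_k$ be real polynomials with $\deg P_k\le k$ and $P_k(0)=1$.
If $P_k(\lambda)^2\le\e^{-\rho(\lambda)k+\mathrm{o}(k)}$ for each $\lambda\in(0,1)$, then $J(\rho)\le4\pi$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$.
For large $k$, we have $|P_k|\le\e^{\eta k}$ on a subset of $[0,1]$ of measure at least $1-\eta$.
The Remez inequality \cite[Section 5.1]{BE} then bounds $|P_k|$ on $[0,1]$ by $\e^{\eta k}T_k(\frac{1+\eta}{1-\eta})$, where $T_k$ is the Chebyshev polynomial.
Since $\eta$ is arbitrary, $\max_{[0,1]}|P_k|\le\e^{\mathrm{o}(k)}$.

Let $0<m<1$.
The function $\log|P_k|-kg_m$ is subharmonic and bounded above on the complement of $[m,1]$.
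Its value at $0$ is therefore at most its average with respect to harmonic measure:
\[
-kg_m(0)\le\frac{\sqrt m}\pi\int_m^1\frac{\log|P_k(\lambda)|}{\lambda\sqrt{(\lambda-m)(1-\lambda)}}\dd\lambda .
\]
The bound in the first paragraph justifies Fatou's lemma, and we obtain
\[
\int_m^1\frac{\rho(\lambda)}{\lambda^{3/2}\sqrt{1-\lambda}}\dd\lambda
\le\frac{2\pi g_m(0)}{\sqrt m}
=\frac{2\pi}{\sqrt m}\log\frac{1+\sqrt m}{1-\sqrt m}.
\]
The right-hand side tends to $4\pi$ as $m\downarrow0$.
\end{proof}

\begin{lem}
\label{lem:discrete}
Let $\nu$ be a probability measure on $(0,1)$, and put $\rho_\nu(\mu)=\int D(a,\mu)\,\nu(\mathrm{d}a)$.
Then:
\begin{enumerate}
\item[(a)] some fixed-step method attains $\rho_\nu$ on quadratic functions;
\item[(b)] for a suitable sequence $(\beta_k)$, the method \eqref{eq:NAG} attains $\frac12\rho_\nu(\mu)-\log(1-\mu)$ on $\mathcal S^2$.
\end{enumerate}
\end{lem}

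\begin{proof}
We use the blocks in \eqref{eq:schedule}, with $U=(0,1)$.

(a) In the $i$th block, we restart the Chebyshev iteration for $[a,1]$ with $a=a_i$.
After $\ell$ steps, its residual polynomial is $T_\ell(\frac{1+a-2\lambda}{1-a})/T_\ell(\frac{1+a}{1-a})$.
For $\lambda\in[\mu,1]$, the square of this polynomial is at most $\min\{1,4\e^{-\ell D(a,\mu)}\}$.
Lemma~\ref{lem:average} applies to the objective gaps at the ends of the blocks, and within a block the gap never exceeds its initial value.

(b) In the $i$th block, we take $\beta_k=\beta(a_i)$, where
\[
\beta(a)=\frac{1-\sqrt a}{1+\sqrt a}=\e^{-g_a(0)} .
\]
By \eqref{eq:descent}, the energy $e_k=f(x_k)-f_*+\frac12\|x_k-x_{k-1}\|^2$ satisfies
\[
e_k-e_{k+1}\ge\tfrac12(1-\beta_k^2)\|x_k-x_{k-1}\|^2 .
\]
In infinitely many blocks, $\beta_k$ is at most a fixed number less than $1$.
Along a subsequence, both $x_k-x_{k-1}$ and $x_{k+1}-x_k$ therefore tend to zero, and so does $\nabla f(y_k)=y_k-x_{k+1}$.
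Strong convexity and the monotonicity of $e_k$ give $e_k\to0$.

Let $z_k=(x_k-x_*,x_{k-1}-x_*)$, so that $\|z_k\|^2$ is comparable to $e_k$.
In a block with parameter $a$, we have $z_{k+1}=M(a)z_k+\mathrm{o}(\|z_k\|)$, uniformly in $a$.
The eigenvalues of the matrix $M(a)$ are the roots of
\[
\zeta^2-(1-\lambda)(1+\beta)\zeta+(1-\lambda)\beta=0,
\]
where $\beta=\beta(a)$ and $\lambda\in[\mu,1]$ ranges over the eigenvalues of $\nabla^2f(x_*)$.
The roots vanish if $\lambda=1$.
Otherwise, we write $\zeta=w\sqrt{(1-\lambda)\beta}$ and find
$\frac12(w^2+w^{-2})=\frac{1+a-2\lambda}{1-a}$.
Hence
\[
|\zeta|^2\le(1-\lambda)\beta\,\e^{g_a(\lambda)}\le\e^{-\psi(a)},
\qquad\psi(a)=\tfrac12D(a,\mu)-\log(1-\mu).
\]

Fix a compact $K\subset(0,1)$ and $\eta\in(0,1)$, and put $s(a)=\e^{-(1-\eta/2)\psi(a)/2}$.
Cauchy's formula on the circle of radius $s(a)$ gives $\|M(a)^\ell\|\le Cs(a)^\ell$, uniformly for $a\in K$.
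Once the remainder is at most $\delta\|z_k\|$, the discrete Gronwall inequality gives
\[
\|z_{k+\ell}\|\le C(s(a)+C\delta)^\ell\|z_k\|
\]
within a block.
For sufficiently small $\delta$, this proves \eqref{eq:block} with $E_i=e_{t_i}$.
The claim follows from Lemma~\ref{lem:average}.
\end{proof}

\begin{thm}
\label{thm:discrete}
For a concave profile $\rho$ on $(0,1)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $J(\rho)\le4\pi$;
\item[(b)] some fixed-step method attains $\rho$ on quadratic functions;
\item[(c)] for some sequence $(\beta_k)$, the method \eqref{eq:NAG} attains $\frac12\rho(\mu)-\log(1-\mu)$ on $\mathcal S^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:poly} shows that (b) implies (a).
The polynomials of \eqref{eq:NAG} satisfy
\[
P_{k+1}=(1-\lambda)\bigl((1+\beta_k)P_k-\beta_kP_{k-1}\bigr),\qquad P_{-1}=P_0=1 .
\]
By induction, $(1-\lambda)^{\lceil k/2\rceil}$ divides $P_k$.
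If (c) holds, then the polynomials $P_{2k}/(1-\lambda)^k$ satisfy the assumptions of Lemma~\ref{lem:poly}.
Thus (c) also implies (a).

Assume (a) and, without loss of generality, $\rho\not\equiv0$.
Then $\rho(0+)=0$.
The function $\frac12\sqrt{1-u}\,\rho'(u)$, with $\rho'$ the right derivative, is non-increasing and tends to $0$ as $u\uparrow1$.
Hence it equals $\tau((u,1))$ for a non-negative measure $\tau$ on $(0,1)$.
By \eqref{eq:Abel} and \eqref{eq:D}, the measure $\nu=\int\nu_s\,\tau(\mathrm{d}s)$ satisfies $\int D(a,\cdot)\,\nu(\mathrm{d}a)=\rho$.
Since
\[
J(D(a,\cdot))=\int_0^a2\sqrt{\frac{1-u}u}\,\frac{2\dd u}{\sqrt{(a-u)(1-u)}}=4\pi,
\]
its mass is $J(\rho)/(4\pi)\le1$.
After normalizing $\nu$, we obtain (b) and (c) from Lemma~\ref{lem:discrete}.
\end{proof}

Our last theorem is non-asymptotic, and it requires neither concavity nor twice differentiability.

\begin{thm}
\label{thm:test}
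Let $N:[1,\infty)\to[1,\infty)$ be non-decreasing.
The following are equivalent.
\begin{enumerate}
\item[(a)] There are a fixed-step method and a constant $C$ such that
\[
f(x_k)-f_*\le\varepsilon\,(f(x_0)-f_*)\qquad\text{for all }k\ge CN(\kappa)\log(1/\varepsilon),
\]
whenever $\kappa>1$, $0<\varepsilon\le1/2$, and $f\in\mathcal S_{1/\kappa}$ has a $1$-Lipschitz gradient.
\item[(b)] $\displaystyle\int_1^\infty\frac{\dd\kappa}{\sqrt\kappa\,N(\kappa)}<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
If (a) holds, we apply Lemma~\ref{lem:poly} to $\rho(\mu)=1/(CN(1/\mu))$ and substitute $\kappa=1/\mu$.
This gives (b).

The converse is a standard time-sharing argument.
A run of type $j\ge0$ consists of $\ell_j=2^{j+3}$ steps of NAG for convex functions, restarted from the current point.
By \eqref{eq:descent}, the objective value during a run never exceeds its value at the start.
If the run starts from $x$ and $\kappa\le4^{j+1}$, then \cite[Theorem 4.4]{BT} bounds the final gap by
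\[
\frac{2\|x-x_*\|^2}{(\ell_j+1)^2}\le\frac{4\kappa}{\ell_j^2}(f(x)-f_*)\le\frac14(f(x)-f_*).
\]
By (b) and the monotonicity of $N$, the sum $S=\sum_{j\ge0}\ell_j/N(4^j)$ is finite.
We give the $i$th run of type $j$ the label $iN(4^j)$, and execute all runs in the order of their labels.
The runs with labels at most $d$ take at most $Sd$ steps in total.
If $4^j\le\kappa<4^{j+1}$, then at least $\lfloor k/(SN(\kappa))\rfloor$ runs of type $j$ are complete after $k$ steps.
Therefore
\[
f(x_k)-f_*\le4^{-\lfloor k/(SN(\kappa))\rfloor}(f(x_0)-f_*),
\]
which proves (a).
\end{proof}

Thus $N(\kappa)=\sqrt\kappa\,\log^{1+\delta}(\e\kappa)$ is possible for every $\delta>0$ and impossible for $\delta=0$.

\section{Conclusion}

We have shown that a prescribed damping has a fixed budget of convergence, which it distributes over the possible values of $\mu$.
For objectives that are twice differentiable at the minimizer, every concave profile within this budget is attained by an explicit damping.
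Analogous exact laws hold for NAG and, on quadratic functions, for all fixed-step methods.
They imply that a prescribed schedule can come within a factor $\log^{1+\delta}\kappa$ of the accelerated complexity, but not within a factor $\log\kappa$.

Two constants remain undetermined.
On the full class $\mathcal S$, we have located the threshold for concave profiles only between $4\arccos(1/3)$ and $2\pi$.
For non-concave profiles, our criterion is exact only up to the factor $\pi/\sqrt2$.
In addition, our discrete lower bounds concern prescribed outputs.
It would be interesting to know whether they persist for non-quadratic objectives when the best of the past iterates may be returned.

\end{document}
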